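# Learning from Uncertain Data: From Sound to Tight Abstract Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstract interpretation of gradient descent encloses the predictions of all models trained on the possible worlds of an uncertain dataset. Its error compounds from step to step, and existing polynomial-time analyses do not bound this error in terms of the true prediction range. We prove such a bound for least squares in every dimension. For one pass of mini-batch gradient descent with $T$ steps, a semidefinite program returns a sound interval at most three times as wide as the true range for data with uncertainty enlarged by a factor $O(\log^2 T\,\log(1/\tau))$, up to an additive error of $\tau$ times the scale of the problem. The factor does not depend on the dimension or the number of uncertain cells, and no distributional assumption is made. The feature uncertainty must be smaller than the square root of the curvature by a factor of the same order. For the ridge optimum we obtain a similar bound relative to the best inductive invariant. The main tool is a Grothendieck-type inequality for time-ordered products whose loss does not compound with their length. We also show that zonotopes need an enlargement of $\Omega(\sqrt d)$, and that dropping either the enlargement or the curvature condition makes the problem NP-hard.

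## 1 Introduction

This paper studies how tightly the predictions of a model trained on uncertain data can be bounded in polynomial time. Missing values and measurement errors turn a training set into a set of *possible worlds*. Each world yields a model, and the predictions of these models at a test point form the *viable prediction range*. Zhu, Feng, Glavic and Salimi [1] enclose this range by running gradient descent symbolically on zonotopes. Their system, Zorro, is sound, but it has no guarantee of tightness.

The obstacle is the *wrapping effect* [2, 3]. Each step encloses the current set of weights in a simpler set, and the next step treats the added points as reachable. Even a transformer that loses only a constant factor per step may lose an exponential factor over a run. A user who receives a wide interval cannot tell whether the data or the analysis is responsible.

We show that the error of an entire run can be charged to a single polylogarithmic enlargement of the input uncertainty. The analysis keeps the first-order term exactly and encloses the rest in ellipsoids chosen jointly for all steps. Under a curvature condition, a wide output then implies that two actual worlds of the enlarged dataset give very different predictions.

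**Contributions.**

1. For any iteration with independent low-rank uncertain coefficients, including any product of interval matrices, we prove that the best ellipsoidal bound is matched by complex coefficients $O(\log^2T)$ times larger. This holds unconditionally (Thm. 3.2).
2. We derive a sound polynomial-time analysis of gradient descent with uncertain features and labels, and bound its error by the true range of the enlarged data (Thm. 4.2, the main result).
3. For the ridge optimum, we bound the error by the width of the best inductive invariant of the enlarged data, of any shape (Cor. 4.3).
4. We prove that zonotope linearization cannot give these guarantees, and that neither the enlargement nor the curvature condition can be dropped unless P = NP (Sec. 5).

**Related Work.** Meyer et al. [4] treat uncertain labels, and [1] adds uncertain features. Other sound analyses of iterative algorithms use intervals [5], zonotopes [6] or reachability analysis [7]. Complete methods use mixed-integer programming [8] or branch and bound [9], and take exponential time in general. Basic questions about least squares on interval data are NP-hard [10]. Dunias [11] studies zonotope approximations for missing covariates and notes that their error is not well controlled. Rubinstein and Hopkins [12] prove tightness for row deletions under distributional assumptions and ask about feature perturbations. We know of no earlier worst-case tightness guarantee for a polynomial-time analysis of gradient descent with uncertain features in unbounded dimension.

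The semidefinite program we use is the classical S-procedure [13, 14]; our contribution is its analysis. It is known to be exact for operator-valued uncertainty [15]. The matrix cube theorem [16] compares it with the best *quadratic* certificate, whereas we compare it with the true reachable set. For general switched systems, ellipsoids approximate the growth rate within a factor $\sqrt d$ per step [17].

The closest mathematical precedents are the multilinear Grothendieck inequalities of Blei [18] and Tonge [19]. They treat forms of a fixed degree, whereas we handle all degrees at once, with a variable free to occupy any position in a product. Our dyadic treatment of time is the device familiar from triangular truncation [20].

## 2 Notation, Problem Formulation and Background

### 2.1 Possible Worlds and Prediction Ranges

Training has $T$ steps, and step $t$ reads a batch $\mathcal B_t$ of $n_t$ rows. Row $i$ is a zonotope
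$$z_i(\delta)=(x_i,y_i)=\bar z_i+\sum_j\delta_{ij}\,g_{ij}\in\mathbb R^{d+1},\qquad \delta_{ij}\in[-1,1],$$
with its own error symbols $\delta_{ij}$. This covers every pattern of interval-valued or missing cells with bounded ranges. Starting from $w_0$, gradient descent computes
$$w_t=w_{t-1}-\eta_t\Big(\frac1{n_t}\sum_{i\in\mathcal B_t}x_i\,(x_i^\top w_{t-1}-y_i)+\Gamma w_{t-1}\Big),\tag{1}$$
where $\eta_t>0$ and $\Gamma\succeq0$. Ridge regression has $\Gamma=\lambda I$. The prediction at a test point $x$ is the polynomial $f(\delta)=x^\top w_T$.

Different steps use different symbols. For one pass over a dataset, this is exactly possible world semantics. When a row is read several times, it allows the row to be completed differently at each read. That is a sound relaxation, which we use in Cor. 4.3.

With $v=(w,-1)$, update (1) is an instance of a *linear first-order method*
$$v_t=\Big(F_t+P_t\Big(\sum_{i\in\mathcal B_t}z_iz_i^\top\Big)J_t\Big)v_{t-1},\qquad f(\delta)=c^\top v_T,\tag{2}$$
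with fixed real matrices $F_t,P_t,J_t$. Form (2) also covers momentum, iterate averaging and fixed preconditioners.

**Definition 2.1 (Enlarged Prediction Range).** For $R\ge1$, let $V_R=\{f(\delta):\delta_{ij}\in[-R,R]\}$, and let $|V_R|$ be the length of this interval. The viable prediction range is $V_1$.

### 2.2 Uncertainty Relative to Curvature

Let $\bar X_t$ be the feature matrix of batch $t$ at $\delta=0$, and let $H_t=\bar X_t^\top\bar X_t/n_t+\Gamma$.

**Definition 2.2 (Relative Uncertainty).** The data has relative uncertainty at most $\rho$ if
$$\|Ew\|^2/n_t\le\rho^2\,w^\top H_tw$$
for every step $t$, every $w$, and every possible feature matrix $\bar X_t+E$ of that step.

Label uncertainty is not restricted. As an example, let features lie in $[-1,1]$. Suppose each row has at most $k$ missing cells, and each column is missing in at most a fraction $p$ of each batch. The Schur test shows that $\rho^2=kp/\min_t\lambda_{\min}(H_t)$ is admissible. If missing cells are spread evenly, so that $p=O(k/d)$, and the curvature is bounded below, then $\rho=O(k/\sqrt d)$.

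For a polynomial $q$, we write $\|q\|_{(r)}$ for the maximum of $|q|$ over *complex* arguments whose coordinates have modulus at most $r$. Unmarked norms are Euclidean or spectral.

## 3 Ellipsoid Transformers for Uncertain Linear Iterations

**Definition 3.1 (Uncertain Linear Iteration).** An uncertain linear iteration of rank $\nu$ is a recursion with real coefficients
$$v_t=\Big(A_t+\sum_{k\in K_t}\epsilon_kG_k\Big)v_{t-1},\qquad p(\epsilon)=c^\top v_T,$$
where the sets $K_t$ are disjoint, $G_k=U_kW_k^\top$, and $U_k,W_k$ have $\nu$ columns. We assume $p(0)=0$, which can be arranged by adding a constant coordinate.

A product of interval matrices has rank $1$, with one symbol for each entry.

A *certificate* consists of symmetric matrices $Q_0,\dots,Q_{T-1}$ and $\nu\times\nu$ matrices $S_k\succeq0$. With $Q_T=cc^\top$, they must satisfy, for every $t$ and all vectors $v,\xi_k$,
$$\Big(A_tv+\sum_{k\in K_t}U_k\xi_k\Big)^{\!\top}Q_t\Big(A_tv+\sum_{k\in K_t}U_k\xi_k\Big)\le v^\top Q_{t-1}v+\sum_{k\in K_t}\big(\xi_k^\top S_k\xi_k-v^\top W_kS_kW_k^\top v\big).\tag{3}$$
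This is a linear matrix inequality. Let $B^2$ be the infimum of $v_0^\top Q_0v_0$ over certificates, with $B\ge0$. A certificate is an abstract execution over possibly degenerate ellipsoids: step $t$ maps each sublevel set of $Q_{t-1}$ into the corresponding sublevel set of $Q_t$.

**Theorem 3.2 (Near-Completeness of Ellipsoids).** Let $h_T=(1+\lceil\log_2T\rceil)^2$. Every uncertain linear iteration of rank $\nu$ satisfies
$$\|p\|_{(1)}\le B\le\|p\|_{(\nu h_T)}.$$
For rational input, a certificate of value at most $(B+2^{-b})^2$ can be computed in time polynomial in $b$ and the input size.

The theorem makes no stability assumption, and the enlargement is independent of the dimension and the number of symbols. By duality, $B$ is the output of an execution in which the symbols are replaced by low-rank matrices. These matrices do not commute. The following lemma reproduces all their time-ordered products with scalars.

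**Lemma 3.3 (Time-Ordered Rounding).** For $k\in K_1\cup\dots\cup K_T$, let $O_k$ be real square matrices of a common size with nuclear norm at most $\nu$. Let $u_0,u_1$ be real unit vectors. There are complex random variables $\phi$ and $\epsilon_k$, with $|\phi|=1$ and $|\epsilon_k|\le\nu h_T$, such that
$$\mathbb E[\phi\,\epsilon_{k_1}\cdots\epsilon_{k_\ell}]=u_0^\top O_{k_1}\cdots O_{k_\ell}u_1$$
whenever $\ell\ge1$, $k_m\in K_{t_m}$ and $t_1<\dots<t_\ell$.

Possible worlds are real. We return to them with a standard consequence of the two-constants theorem.

**Lemma 3.4 (From Complex to Real Worlds).** Let $q$ be a polynomial with $|q|\le\omega$ on the real cube of radius $R$. For $0<\tau\le1/e$ and $r=R/(3\ln(1/\tau))$,
$$\|q\|_{(r)}\le e\,\big(\omega+\tau\|q\|_{(R)}\big).$$

The proofs are in App. A and App. B.

## 4 Efficient Tight Approximation for Learning Linear Models

Step (2) is quadratic in the error symbols. As in [1], we replace each product $\delta_{ij}\delta_{ij'}$ by a fresh symbol $\epsilon'_{ijj'}$, and we rename $\delta_{ij}$ to $\epsilon_{ij}$. The generators of these symbols are
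$$G_{ij}=P_t(\bar z_ig_{ij}^\top+g_{ij}\bar z_i^\top)J_t,\qquad G_{ijj'}=P_t\,g_{ij}g_{ij'}^\top J_t .$$
Let $\tilde f(\epsilon,\epsilon')$ be the resulting output. Unlike [1], we do not linearize the product of a symbol with the state. The linearization that we do perform costs only a constant enlargement over the whole run.

**Lemma 4.1 (Cost of Linearization).** If $\epsilon,\epsilon'$ are complex with $|\epsilon_{ij}|\le s$ and $|\epsilon'_{ijj'}|\le s^2$, then $|\tilde f(\epsilon,\epsilon')-f(0)|\le\|f-f(0)\|_{(6s)}$.

Let $a=\nabla f(0)$, and define the remainder
$$p(\epsilon,\epsilon')=\tilde f(\epsilon,\epsilon')-f(0)-\sum_{i,j}a_{ij}\epsilon_{ij}.\tag{4}$$
This is the output of an uncertain linear iteration of rank $3$. Extend the state to $(v,o,\sigma)$, starting with $o=1$ and $\sigma=0$. The nominal step leaves $o$ and $\sigma$ unchanged. The generator of $\epsilon_{ij}$ maps $(v,o,\sigma)$ to $(G_{ij}v,0,a_{ij}o)$, and the output is $c^\top v-f(0)o-\sigma$.

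> **Algorithm 1: Abstract Learning with Ellipsoids**
>
> **Input:** uncertain batches, a method of form (2), a test point.
> 1. Train at $\delta=0$ to obtain $f(0)$, and backpropagate to obtain $a$.
> 2. Solve the semidefinite program (3) for the remainder (4) to obtain $B$.
> 3. Return $I=\big[f(0)-\|a\|_1-B,\ f(0)+\|a\|_1+B\big]$.

We omit the solver error $2^{-b}$ below. It does not affect soundness.

**Theorem 4.2 (Soundness and Tightness of Alg. 1).** Alg. 1 runs in polynomial time, and $I\supseteq V_1$ on every input. Let $0<\tau\le1/e$, and let
$$R\ge\Lambda:=180\,h_T\ln(1/\tau).$$

(a) For every method of form (2), each endpoint of $I$ is within
$$(\Lambda/R)^2\,\big(|V_R|+\tau M\big),\qquad M=\|f-f(0)\|_{(R)},$$
of the corresponding endpoint of $V_1$.

(b) For gradient descent (1) with $\eta_t\|H_t\|\le1$ and relative uncertainty $\rho\le1/(16R)$, we have $M\le3S$, where
$$S=\|x\|\Big(\|w_0\|+\sum_t\sqrt{\eta_t}\,Y_t\Big)$$
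and $Y_t$ is the largest root mean square of the labels of batch $t$ in the $R$-enlarged data.

Taking $R=\Lambda$ in (a) and (b) gives
$$|V_1|\le|I|\le3\,|V_\Lambda|+6\tau S .$$
For polynomial $T$ and inverse-polynomial $\tau$, the enlargement $\Lambda$ is polylogarithmic. In the example of Sec. 2.2, the guarantee then allows $\sqrt d/\mathrm{polylog}$ missing cells in every row.

The algorithm does not use $R$ or $\tau$, so the best admissible choice applies. For example, if $|V_R|=O(R\,|V_1|)$ for an admissible $R\gg\Lambda^2$, the relative error is $O(\Lambda^2/R)$, apart from the additive term. The theorem also applies when the first-order term vanishes and the range comes entirely from interactions among many cells.

We now turn to the ridge optimum, the setting of [1]. Let $H\succ0$ be the Hessian at $\delta=0$, and choose coordinates in which $H=I$. This leaves $\rho$ unchanged and amounts to preconditioning by $H^{-1}$. Let $\Phi_D$ be the full-batch step (1) in world $D$ with $\eta=1$. An *inductive invariant* for a set of worlds is a nonempty set of weights that every $\Phi_D$ maps into itself.

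**Corollary 4.3 (Ridge Optimum).** Let $T=\lceil\ln(1/\tau)\rceil+1$, $R\ge\Lambda$ and $\rho\le1/(16R)$. Run Alg. 1 on $T$ copies of the dataset, starting at the optimum for $\delta=0$, and widen the result by $\tau S$ on each side. This interval contains the viable prediction range of the ridge optimum. Each endpoint is within
$$(\Lambda/R)^2\,\mathcal W+5\tau S$$
of the true endpoint, where $\mathcal W$ is the diameter of $\{x^\top w:w\in\mathcal I\}$ for any inductive invariant $\mathcal I$ of the $R$-enlarged data.

The invariant $\mathcal I$ need not be convex or computable. The proofs for this section are in App. C.

## 5 Lower Bounds

All instances in this section use gradient descent (1) with $\eta_t\|H_t\|\le1$. The proofs are in App. D.

The transformer of [1] expands each step symbolically and replaces every nonlinear monomial by a fresh symbol. It fails on instances covered by Thm. 4.2.

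**Proposition 5.1 (Zonotopes Lose $\sqrt d$).** Let $d=2m$, where $m\ge4^6$ is a power of $4$. For every $\ell$, there is a one-pass instance with $T=4\ell$ and $\rho=4/\sqrt m$ such that:

- zonotope linearization, with any order reduction or none, returns an interval of length at least $2^{\ell+1}$;
- $|V_R|\le2\sqrt m\cdot32^{-\ell}$ for $R=\sqrt m/64$.

**Proposition 5.2 (Enlargement Is Necessary).** For every $C\ge1$ and rational $\rho\in(0,1]$, there are constants $T$ and $\tau>0$ with the following property. On $T$-step instances of relative uncertainty at most $\rho$, it is NP-hard to compute an interval $I\supseteq V_1$ with $|I|\le C|V_1|+\tau S$.

**Proposition 5.3 (A Curvature Condition Is Necessary).** Without a bound on $\rho$, it is NP-hard to distinguish $|V_1|\ge1/\mathrm{poly}(d)$ from $|V_R|\le2^{-d}$, for some $R=\Omega(d^{1/3})$. This holds with $S=1$ and $T=\mathrm{poly}(d)$.

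## 6 Conclusions, limitations and broader impacts

For least squares, the error of abstract gradient descent need not compound. Under a curvature condition, ellipsoids chosen for the whole run lose only a polylogarithmic factor in the input uncertainty, in every dimension. A wide certified interval is then evidence about the data rather than about the analysis. The results of Sec. 3 apply equally to other products of interval matrices.

The guarantee is asymptotic. Its constants are large, and we report no experiments. The comparison with the true enlarged range is proved for one pass. For the ridge optimum, the error is bounded through the best invariant, which can be wider than the true enlarged range. We do not know whether the true range can replace it. Other losses, and the optimal dependence on $T$, also remain open.

## A Time-Ordered Rounding

We use Grothendieck's inequality in its dual form, with Krivine's bound $K_G<2$ [21]. For finite families of real unit vectors $\{\alpha\}$ and $\{\beta\}$, there are jointly distributed random signs $s(\alpha),s'(\beta)\in\{\pm1\}$ with
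$$2\,\mathbb E[s'(\beta)s(\alpha)]=\langle\beta,\alpha\rangle\quad\text{for all }\alpha,\beta.\tag{5}$$

**Proof of Lem. 3.3.** Take singular value decompositions $O_k=\sum_a\sigma_{ka}\alpha_{ka}\beta_{ka}^\top$, with unit vectors $\alpha_{ka},\beta_{ka}$ and $\sum_a\sigma_{ka}\le\nu$.

*Construction.* Let $h=\lceil\log_2T\rceil$, and form the complete binary tree with leaves $1,\dots,2^h$. Identify each internal node with the half-integer that separates its left and right subtrees. Distinct nodes receive distinct half-integers. For a leaf $t$, let $\mathrm{In}(t)$ be its ancestors smaller than $t$, and $\mathrm{Out}(t)$ its ancestors larger than $t$.

For each internal node $u$, take an independent copy $(s_u,s'_u)$ of the signs in (5) for the families $\{\alpha_{ka}\}$ and $\{\beta_{ka}\}$. Independently, take independent uniform phases $\theta_u$ on the unit circle, one for each internal node and one for each of $\pm\infty$. Define
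$$\mathsf a_t(\alpha)=\bar\theta_{-\infty}\langle u_0,\alpha\rangle+\sqrt2\sum_{u\in\mathrm{In}(t)}\bar\theta_u\,s_u(\alpha),$$
$$\mathsf b_t(\beta)=\theta_{+\infty}\langle\beta,u_1\rangle+\sqrt2\sum_{u\in\mathrm{Out}(t)}\theta_u\,s'_u(\beta).$$
Set $\phi=\theta_{-\infty}\bar\theta_{+\infty}$ and, for $k\in K_t$,
$$\epsilon_k=\sum_a\sigma_{ka}\,\mathsf a_t(\alpha_{ka})\,\mathsf b_t(\beta_{ka}).$$
Since $|\mathrm{In}(t)|+|\mathrm{Out}(t)|=h$, the AM–GM inequality gives $|\epsilon_k|\le\nu(1+h/\sqrt2)^2\le\nu h_T$.

*Moments.* By linearity, it suffices to prove that for $t_1<\dots<t_\ell$,
$$\mathbb E\Big[\phi\prod_{m=1}^\ell\mathsf a_{t_m}(\alpha_m)\mathsf b_{t_m}(\beta_m)\Big]=\langle u_0,\alpha_1\rangle\prod_{m<\ell}\langle\beta_m,\alpha_{m+1}\rangle\,\langle\beta_\ell,u_1\rangle.\tag{6}$$
Expand the product on the left. A term chooses $l_m\in\mathrm{In}(t_m)\cup\{-\infty\}$ and $r_m\in\mathrm{Out}(t_m)\cup\{+\infty\}$ for each $m$, so $l_m<t_m<r_m$. Its average over the phases is zero unless
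$$\{-\infty,r_1,\dots,r_\ell\}=\{l_1,\dots,l_\ell,+\infty\}$$
as multisets.

Assume this equality and fix an integer $y$. Counting the elements below $y$ on both sides gives
$$\#\{m:l_m<y\}-\#\{m:r_m<y\}=1 .$$
So exactly one interval $(l_m,r_m)$ contains $y$, and the intervals partition the integers. The $m$-th interval contains $t_m$, so they occur in order. Therefore
$$l_1=-\infty,\qquad r_m=l_{m+1}\ \ (m<\ell),\qquad r_\ell=+\infty .$$

The set $\mathrm{Out}(t_m)\cap\mathrm{In}(t_{m+1})$ has exactly one element, the lowest common ancestor of the two leaves. Hence exactly one term survives. Its nodes $r_1<\dots<r_{\ell-1}$ are distinct, so their signs are independent. Applying (5) at each node gives (6). ∎

## B Proofs for Uncertain Linear Iterations

**Proof of Thm. 3.2.**

*Soundness.* Setting $\xi=0$ in (3) shows, by backward induction, that all $Q_t\succeq0$. Inequality (3) extends to complex vectors as an inequality of Hermitian forms. Substitute $v=v_{t-1}$ and $\xi_k=\epsilon_kW_k^\top v$ with $|\epsilon_k|\le1$. Each summand on the right is then nonpositive, so $v_t^*Q_tv_t\le v_{t-1}^*Q_{t-1}v_{t-1}$. Thus $|p(\epsilon)|^2\le v_0^\top Q_0v_0$, and $\|p\|_{(1)}\le B$.

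*Duality.* The program is strictly feasible. Given $Q_t$, choose the $S_k$ for $k\in K_t$ to be large multiples of the identity, and then choose $Q_{t-1}$ to be a sufficiently large multiple of the identity. The objective is bounded below by $0$. By semidefinite duality, the dual program attains the value $B^2$.

Let $N_t=[A_t\ \ (U_k)_{k\in K_t}]$. The dual variables are matrices $\Sigma_t\succeq0$ indexed by $(v,(\xi_k)_{k\in K_t})$, with diagonal blocks $\Sigma_t^{vv}$ and $\Sigma_t^{kk}$. An optimal solution satisfies
$$\Sigma_1^{vv}=v_0v_0^\top,\qquad\Sigma_{t+1}^{vv}=N_t\Sigma_tN_t^\top,\qquad\Sigma_t^{kk}\preceq W_k^\top\Sigma_t^{vv}W_k,\tag{7}$$
and $B^2=c^\top N_T\Sigma_TN_T^\top c$.

*A matrix-valued execution.* Let $N$ be at least the order of every $\Sigma_t$. Fix a unit vector $u_0\in\mathbb R^N$, and put $X_0=v_0u_0^\top$.

Suppose $X_{t-1}X_{t-1}^\top=\Sigma_t^{vv}$. Write $\Sigma_t$ as the Gram matrix of the rows of a matrix with $N$ columns. Its top block has the same Gram matrix as $X_{t-1}$. After multiplying on the right by an orthogonal matrix, we may assume that this block equals $X_{t-1}$. Call the other blocks $\Xi_k$.

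Let $Z_k=W_k^\top X_{t-1}$. By (7), $\Xi_k\Xi_k^\top\preceq Z_kZ_k^\top$, so the range of $\Xi_k$ lies in that of $Z_k$. Hence $O_k=Z_k^+\Xi_k$ satisfies
$$\Xi_k=Z_kO_k,\qquad O_kO_k^\top\preceq Z_k^+Z_k\preceq I,\qquad\operatorname{rank}O_k\le\nu .$$
In particular, $O_k$ has nuclear norm at most $\nu$. Define
$$X_t=A_tX_{t-1}+\sum_{k\in K_t}U_k\Xi_k=A_tX_{t-1}+\sum_{k\in K_t}G_kX_{t-1}O_k.\tag{8}$$
Then $X_tX_t^\top=N_t\Sigma_tN_t^\top$, which continues the induction. At the end, $B=\|c^\top X_T\|=c^\top X_Tu_1$ for some unit vector $u_1$.

*Rounding.* Since $p(0)=0$, we can write $p(\epsilon)=\sum p_{k_1\dots k_\ell}\,\epsilon_{k_1}\cdots\epsilon_{k_\ell}$, summed over nonempty sequences with strictly increasing times. Expanding (8) gives the same coefficients. By Lem. 3.3,
$$B=\sum p_{k_1\dots k_\ell}\;u_0^\top O_{k_1}\cdots O_{k_\ell}u_1=\mathbb E[\phi\,p(\epsilon)]\le\|p\|_{(\nu h_T)}.$$

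*Running time.* Add $\gamma^2\big(\sum_{t<T}\operatorname{tr}Q_t+\sum_k\operatorname{tr}S_k\big)$ to the objective. This adds $\gamma^2I$ to each right-hand side in (7). Repeat the construction of $X_t$, appending fresh columns $\gamma I$ to $X_{t-1}$ and to each $Z_k$. We again obtain (8) with contractions $O_k$, now up to an error of norm at most $\gamma\,2^{\mathrm{poly}}$ per step. Here poly is a polynomial in the input size.

The error-free recursion with the same contractions gives a feasible point of (7), so its output has norm at most $B$. Errors are amplified by at most $\prod_t(1+\|A_t\|+\sum_k\|G_k\|)\le2^{\mathrm{poly}}$. The modified optimum is therefore at most $(B+\gamma2^{\mathrm{poly}})^2$.

Take $\gamma=2^{-b-\mathrm{poly}}$. The strictly feasible point above can be chosen with polynomial bit length and unit slack. Since all variables are positive semidefinite, the added term confines the relevant sublevel set to a ball of radius $2^{\mathrm{poly}}/\gamma^2$. The ellipsoid method [22] now finds the required certificate in polynomial time. ∎

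**Proof of Lem. 3.4.** Let $L=\ln(1/\tau)\ge1$ and $M=\|q\|_{(R)}$. We may assume $M>0$. Consider a point $\alpha+i\beta$, with $\alpha,\beta$ real, whose coordinates have modulus at most $r\le R/3$. Put
$$g(\zeta)=q\big(\alpha+\zeta\tfrac{R}{2r}\beta\big).$$
Then $|g|\le M$ on the unit disc, and $|g|\le\omega':=\omega+\tau M$ on $[-1,1]$.

The function $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ is bounded and harmonic on the upper half-disc. It equals $0$ on the diameter and $1$ on the arc. At $\zeta=2ir/R$ its value is $\vartheta=\frac4\pi\arctan\frac2{3L}\le1/L$. Since $\log|g|$ is subharmonic,
$$|q(\alpha+i\beta)|=|g(2ir/R)|\le\omega'(M/\omega')^{\vartheta}\le\omega'\tau^{-1/L}=e\,\omega' .\qquad∎$$

## C Proofs for Learning Linear Models

**Proof of Lem. 4.1.** Fix a step $t$ and a complex state $v$. We claim that the linearized step maps $v$ into the convex hull of its images under true steps with complex symbols of modulus at most $6s$.

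Rows contribute additively and have separate symbols, so consider one row and drop the index $i$. Let
$$\mathcal Z=\Big\{\sum_j\zeta_jg_j:\ \zeta_j\in\mathbb C,\ |\zeta_j|\le s\Big\},\qquad v'=J_tv,$$
$$h_0=\sum_j\epsilon_jg_j\in\mathcal Z,\qquad\psi=\sum_{j,j'}\epsilon'_{jj'}\,g_j\,(g_{j'}^\top v').$$
A true perturbation $h$ of the row contributes $P_t(\bar zh^\top+h\bar z^\top+hh^\top)v'$. It therefore suffices to find a random $h\in6\mathcal Z$ with $\mathbb Eh=h_0$ and $\mathbb E[hh^\top]v'=\psi$.

Let $\mu=s\sum_j|g_j^\top v'|=\max_{h\in\mathcal Z}|h^\top v'|$. If $\mu=0$, then $\psi=0$, and we set $h_1=h_2=0$. Otherwise $\psi=\mu\alpha$ for some $\alpha\in\mathcal Z$. Choose $\beta\in\mathcal Z$ with $\beta^\top v'=\mu$. The number $\kappa=(\alpha+2\beta)^\top v'$ satisfies $|\kappa|\ge\mu$. Set
$$h_1=\sqrt{\mu/\kappa}\,(\alpha+2\beta)\in3\mathcal Z,\qquad h_2=i\sqrt2\,\beta\in\sqrt2\,\mathcal Z .$$
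Then $(h_1h_1^\top+h_2h_2^\top)v'=\mu(\alpha+2\beta)-2\mu\beta=\psi$.

Now let $h=\zeta h_0\pm h_1\pm h_2$, where $\zeta$ is uniform on $\{1+i,1-i\}$, the two signs are uniform, and all three are independent. We have $\mathbb E\zeta=1$ and $\mathbb E\zeta^2=0$, so $h$ has the required moments. It lies in $(3+2\sqrt2)\mathcal Z\subseteq6\mathcal Z$. This proves the claim.

Each true step is linear in the state. By induction on $t$, the linearized state is therefore a convex combination of true states. The lemma follows by applying $c^\top$. ∎

**Proof of Thm. 4.2.** The running time follows from Thm. 3.2. For a real world $\delta$, let $\epsilon'_{ijj'}=\delta_{ij}\delta_{ij'}$. Then
$$f(\delta)=f(0)+a^\top\delta+p(\delta,\epsilon'),\qquad|p(\delta,\epsilon')|\le B.\tag{9}$$
This proves $I\supseteq V_1$. Taking $\delta=\pm\operatorname{sign}(a)$ shows that each endpoint of $I$ is within $2B$ of the corresponding endpoint of $V_1$.

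*Part (a).* Let $L=\ln(1/\tau)$, $\Lambda_0=3h_T$ and $s=R/(18L)$. Since $R\ge\Lambda$, we have $s\ge\Lambda_0\ge1$. Put $M'=\|f-f(0)\|_{(6s)}$.

Fix complex $\epsilon,\epsilon'$ with coordinates of modulus at most $1$, and let
$$q(\zeta)=\tilde f(\zeta\epsilon,\zeta^2\epsilon')-f(0).$$
Lem. 4.1 gives $|q|\le M'$ for $|\zeta|\le s$, and Cauchy's estimate gives $|q'(0)|\le M'/s$. The function
$$p(\zeta\epsilon,\zeta^2\epsilon')=q(\zeta)-q'(0)\zeta$$
thus has a double zero at $0$ and is bounded by $2M'$ on this disc. By the Schwarz lemma, its modulus at $\zeta=\Lambda_0$ is at most $2(\Lambda_0/s)^2M'$.

The points $(\Lambda_0\epsilon,\Lambda_0^2\epsilon')$ cover the polydisc of radius $\Lambda_0$. Thm. 3.2 with $\nu=3$ gives
$$B\le2(\Lambda_0/s)^2M'.$$
Since $6s=R/(3L)$ and $f(0)\in V_R$, Lem. 3.4 gives $M'\le e(|V_R|+\tau M)$. Therefore
$$2B\le4e\,(54\,h_TL/R)^2\,(|V_R|+\tau M)\le(\Lambda/R)^2(|V_R|+\tau M),$$
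because $4e\cdot54^2<180^2$.

*Part (b).* Fix a step and complex symbols of modulus at most $R$. Let $Z_0$ be $\bar X_t/\sqrt{n_t}$ stacked on $\Gamma^{1/2}$, so that $Z_0^\top Z_0=H_t$. The linear part of (1) is $I-\eta_tZ^\top Z$, where $Z=Z_0+E_1+iE_2$ with $E_1,E_2$ real.

Def. 2.2, applied to the real and imaginary parts of the symbols, gives $\|E_1w\|,\|E_2w\|\le\frac1{16}\|Z_0w\|$ for real $w$. The same bounds follow for complex $w$. Hence
$$\operatorname{Re}\,(w^*Z^\top Zw)=\|(Z_0+E_1)w\|^2-\|E_2w\|^2\ge\tfrac78\|Z_0w\|^2,$$
$$\|Z^\top Zw\|^2\le(\tfrac98)^4\,\|H_t\|\,\|Z_0w\|^2 .$$
Using $\eta_t\|H_t\|\le1$ and $(9/8)^4<7/4$, we get
$$\|(I-\eta_tZ^\top Z)w\|^2\le\|w\|^2-\eta_t\big(\tfrac74-(\tfrac98)^4\big)\|Z_0w\|^2\le\|w\|^2 .$$

The largest modulus of a label is the same for complex and real symbols. So the inhomogeneous term of (1) has norm at most $\eta_t\|Z\|Y_t\le\frac98\sqrt{\eta_t}\,Y_t$. Summing over the steps gives $\|f\|_{(R)}\le\frac98S$, and hence $M\le3S$. ∎

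**Proof of Cor. 4.3.** Let $\bar w$ be the optimum at $\delta=0$, let $w_D$ be the optimum in world $D$, and let $Y$ be the common value of the $Y_t$.

In a real world, the singular values of the stacked matrix $Z$ lie in $[1-\rho,1+\rho]$. Thus $\Phi_D$ contracts by a factor $2\rho+\rho^2\le1/7$. Also $\|\bar w\|\le Y$ and $\|w_D\|\le Y/(1-\rho)$. It follows that
$$|x^\top(\Phi_D^T(\bar w)-w_D)|\le3\cdot7^{-T}\|x\|Y\le\tau S,$$
where $\Phi_D^T$ is the $T$-fold iterate. Using the same world at every step is one admissible choice of symbols, so the widened interval is sound.

The step at $\delta=0$ maps every $w$ to $\bar w$. Hence $a$ is supported on the symbols of the last step. Choose $D$ according to the signs of these coefficients, and use it at every step. By (9),
$$x^\top w_D\ge f(0)+\|a\|_1-B-\tau S .$$
The opposite signs give the corresponding bound at the lower endpoint. Each endpoint is therefore off by at most $2B+2\tau S$.

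An inductive invariant of the $R$-enlarged data contains $\bar w$, by one step at $\delta=0$. It then contains all iterates from $\bar w$, so $|V_R|\le\mathcal W$. The proof of Thm. 4.2 gives $2B\le(\Lambda/R)^2\mathcal W+3\tau S$. ∎

## D Proofs of the Lower Bounds

Throughout, all labels are zero and $\Gamma=0$.

### D.1 A Four-Step Gadget

Write $w=(u,v)\in\mathbb R^m\times\mathbb R^m$. Let $C_0$ be an $m\times m$ matrix with $\|C_0\|\le1$, and let $D=\operatorname{diag}(\delta)$. A *round with matrix $C_0$* consists of four batches with feature matrices
$$\begin{bmatrix}I&0\\ \rho D&I\end{bmatrix},\qquad[\,I\ \ 0\,],\qquad[\,I\ \ {-C_0}\,],\qquad[\,0\ \ I\,],$$
and with $\eta_t/n_t=1,\ 1,\ \frac12,\ 1$. These satisfy $\eta_t\|H_t\|\le1$, and the relative uncertainty is at most $\rho$.

The first step maps $(u,v)$ to $-(\rho Dv+\rho^2D^2u,\ \rho Du)$. The other three together map $(u,v)$ to $(C_0v/2,\,0)$. A round therefore computes
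$$(u,v)\mapsto\big(-\tfrac\rho2\,C_0Du,\ 0\big).\tag{10}$$

**Proof of Prop. 5.1.** Use $\ell$ rounds with an orthogonal Hadamard matrix, whose entries are $\pm m^{-1/2}$. Start at $(\mathbf 1,0)$ and predict the first coordinate. By (10), predictions in the $R$-enlarged data have modulus at most $\sqrt m\,(R\rho/2)^\ell=\sqrt m\cdot32^{-\ell}$.

Let $\mu_k$ be the maximum of $|u_k|$ over the zonotope at the start of a round. After the first step, coordinate $k$ of the second block is $-\rho\delta_ku_k$. Different $k$ give disjoint sets of monomials. After linearization, the projection on this block is thus the full box $\prod_k[-\rho\mu_k,\rho\mu_k]$.

The remaining steps and any order reduction are sound. So at the end of the round, every coordinate of $u$ ranges at least between $\pm\frac{\rho}{2\sqrt m}\sum_k\mu_k$. Since $\rho\sqrt m/2=2$, the quantity $\min_k\mu_k$ at least doubles in each round. The final interval contains $[-2^\ell,2^\ell]$. ∎

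**Proof of Prop. 5.2.** Let $\mathcal L$ be the Laplacian of a cubic graph on $m$ vertices, so $0\preceq\mathcal L\preceq6I$. Use $\ell$ pairs of rounds with matrices $\mathcal L/6$ and $\mathbf 1\mathbf 1^\top/m$. Take $w_0=(\mathbf 1,0)$ and $x=w_0/m$, so that $S=1$.

By (10), a pair of rounds multiplies $(\mathbf 1,0)$ by $\rho^2\,\delta'^\top\mathcal L\delta/(24m)$. Since $\mathcal L\succeq0$, the maximum of $|\delta'^\top\mathcal L\delta|$ over the cube equals the maximum of $\delta^\top\mathcal L\delta$, which is $4\,\mathrm{MaxCut}$. Hence
$$|V_1|=2\Big(\frac{\rho^2\,\mathrm{MaxCut}}{6m}\Big)^{\ell}.$$
Since $\mathrm{MaxCut}\ge3m/4$, we have $|V_1|\ge\tau:=(\rho^2/8)^\ell$.

An interval as in the statement would thus approximate $|V_1|$ within a factor $C+1$, and MaxCut within $(C+1)^{1/\ell}$. For a large enough constant $\ell$, this is NP-hard [23]. ∎

### D.2 Hardness without a Curvature Condition

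**Proof of Prop. 5.3.** We reduce from positive 1-in-3 SAT [24] on $m$ variables, encoding true as $+1$ and false as $-1$. Let $R=m$, and let
$$\mathcal G=\big\{g\in\tfrac1{4R}\mathbb Z:\ |g|\le2R,\ \big||g|-1\big|\ge\tfrac14\big\}.$$
The weight vector has coordinates $o$, $s_k$ and $u_{kg}$ for $k\le m$ and $g\in\mathcal G$. Thus $d=\Theta(m^3)$. The rows of the feature matrix $X(\delta)$ are the following linear forms, with a separate symbol in each uncertain row:

1. $s_j+s_k+s_l+o$ for each clause $\{j,k,l\}$;
2. $s_k+\delta\,o$ for each $k$;
3. $u_{kg}-s_k+g\,o$ for each $k,g$;
4. $o/4+\delta\,u_{kg}$ for each $k,g$.

*Satisfiable formulas.* Set $o=1$, let $s$ be a satisfying assignment, and put $u_{kg}=s_k-g$. Since $|u_{kg}|\ge1/4$, symbols in $[-1,1]$ make all rows vanish. So some world has a kernel vector $w^\circ$ with $o=1$ and $\|w^\circ\|\le\mathrm{poly}(m)$.

*Unsatisfiable formulas.* Fix an $R$-enlarged world and a vector $w$, and let $\gamma=\|X(\delta)w\|_\infty$. We claim that $|o|\le32R\gamma$.

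Suppose not, and rescale so that $o=1$ and $\gamma<1/(32R)$. Rows 2 give $|s_k|\le2R$. Rows 3 and 4 give, for every $g\in\mathcal G$,
$$|s_k-g|\ge\frac{1/4-\gamma}{R}-\gamma>\frac1{8R}.$$
The multiple of $1/(4R)$ nearest to $s_k$ is therefore not in $\mathcal G$, so $s_k$ is within $3/8$ of $\pm1$. Round each $s_k$ to that sign. By rows 1, each rounded clause sum is within $9/8+\gamma<2$ of $-1$. It is odd, so it equals $-1$. This satisfies the formula, a contradiction.

Given the claim, rows 2 and 3 yield $\|w\|\le\mathrm{poly}(m)\,\gamma$. So every $R$-enlarged world has least singular value at least $1/\mathrm{poly}(m)$. The same holds at $\delta=0$ for any formula, since there rows 4 give $|o|\le4\gamma$.

*The training run.* Use $T$ batches, each a copy of these rows with fresh symbols. Choose $\kappa=\eta_t/n_t=1/\mathrm{poly}(m)$ with $\kappa\|X(\delta)\|^2\le1$ in all $R$-enlarged worlds. Let both $w_0$ and $x$ be the unit vector of coordinate $o$, so that $S=1$.

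If the formula is unsatisfiable, every step contracts by a factor $1-1/\mathrm{poly}(m)$. A polynomial $T$ then gives $|V_R|\le2^{-d}$.

If it is satisfiable, we still have $|f(0)|\le2^{-d}$. Now use the singular world at every step. The matrix $(I-\kappa X^\top X)^T$ is positive semidefinite and fixes $w^\circ$, so the prediction is at least $1/\|w^\circ\|^2$. Hence $|V_1|\ge1/\mathrm{poly}(d)$. ∎
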